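\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Amount of Side Information\\ Needed for Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removal of side information from an index coding problem is considered for messages of equal length and arbitrary, possibly nonlinear, codes. It is shown that if coding saves at most $k$ transmissions, then for every $\eps>0$ side information can be removed, at a cost of at most $\eps$ transmissions, until all but $N(k,\eps)$ receivers know at most one message. The bound does not depend on the number of receivers. Hence, up to a simple reduction, there are only finitely many problems with savings at most $k$ in which every edge is worth more than $\eps$. The same argument bounds the number of coding links needed to approach the capacity of an acyclic unit-capacity network with a bounded number of demands and of messages of rate at most one. For unbounded savings, problems with $n$ receivers and broadcast rate at most $\eps n$ are constructed in which $n^{1+\Omega(1/(\log\log n)^2)}$ edges are needed to bring the rate below $(1-\eps)n$.
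\end{abstract}

\section{Introduction}

In index coding, introduced by Birk and Kol \cite{BK}, one broadcast must deliver $n$ messages $x_1,\ldots,x_n$ to $n$ receivers. Receiver $j$ wants $x_j$ and already knows $x(A_j)=(x_i, i\in A_j)$, where $j\notin A_j$. We identify the problem with its side information graph $G=(V,E)$, in which $A_j$ is the set of in-neighbors of $j$.

All messages in this paper have the same length. A $(t,r)$ index code consists of
\begin{itemize}
\item an encoder that turns $n$ messages of $t$ bits into a broadcast of $r$ bits, and
\item for each $j$, a decoder that always recovers $x_j$ from the broadcast and $x(A_j)$.
\end{itemize}
The \emph{broadcast rate} $\beta(G)$ is the infimum of $r/t$ over all codes, that is, the reciprocal of the symmetric capacity. We call
\[
\sigma(G)=n-\beta(G)
\]
the \emph{savings} of $G$.

Tahmasbi, Shahrasbi, and Gohari \cite{TSG} asked which side information is actually needed. They called a graph critical if no edge can be removed without a loss in rate, listed the graphs on five vertices that are critical for the symmetric capacity, and found some infinite families. Arbabjolfaei and Kim explained these families by a single structure, the \emph{unicycle}, which is an induced directed cycle.

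\begin{proposition}[Arbabjolfaei and Kim \cite{AK}]
\label{prop:unicycle}
Removing an edge of a unicycle strictly shrinks the capacity region.
\end{proposition}

They also showed that unicycles do not account for all critical edges. One of their aims was to shorten the list of problems that have to be solved. This suggests asking whether finitely many structures can take the place of the unicycle once the savings are bounded. Two special cases are known. Let $\tau(G)$ be the least number of vertices whose removal makes $G$ acyclic.

\begin{proposition}[Ong \cite{Ong}]
If $\tau(G)\le2$, then $\sigma(G)=\tau(G)$, and these savings are attained on a subgraph that consists of a bounded number of internally disjoint paths.
\end{proposition}

\begin{proposition}[Gadouleau \cite{Gad}]
For every $k$, the savings of graphs with only bidirectional edges take finitely many values in $[0,k]$.
\end{proposition}

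A bidirectional graph with bounded savings has a bounded vertex cover. A directed graph with bounded savings can instead contain an arbitrary acyclic network, of any depth and width, on which a code may carry out an arbitrary computation. For such networks, Langberg, Sprintson, and Bruck \cite{LSB} bounded the number of coding nodes needed for a single multicast. Iwama et al.\ \cite{Iwama} gave a polynomial-time algorithm for scalar linear codes when the field and the number of unicast sessions are fixed. These works concern linear codes. For general codes no description of the optimal ones is available, and it is undecidable whether $\beta(G)$ is below a given integer \cite{Chen}.

We measure how far a graph is from a union of disjoint cycles as follows.

\begin{definition}
The \emph{excess} of a directed graph is $\ex(G)=\sum_j\max\{|A_j|-1,0\}$.
\end{definition}

\begin{definition}
An edge is \emph{$\eps$-critical} if its removal increases $\beta$ by more than $\eps$. A graph is $\eps$-critical if all of its edges are.
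\end{definition}

In this paper, we prove the following for every fixed $\eps\in(0,1)$, with no restriction on the codes.
\begin{enumerate}
\item A graph with savings at most $k$ has a spanning subgraph of excess at most $N(k,\eps)$ whose broadcast rate is larger by at most $\eps$. Thus the $\eps$-critical graphs with savings at most $k$ reduce to a finite list.
\item For savings at most $k$, a message length that is independent of $n$ suffices to come within $\eps$ of $\beta$.
\item For infinitely many $n$ there is a graph with $\beta\le\eps n$ in which every spanning subgraph with at most $n^{1+c/(\log\log n)^2}$ edges has $\beta\ge(1-\eps)n$, where $c=c(\eps)>0$. Thus, in contrast to cuts, the broadcast rate cannot always be approximated with $n\,\mathrm{polylog}(n)$ edges, even up to an additive error of $n/2$.
\end{enumerate}
The first result needs $\eps>0$; we do not prove a finite basis for exact criticality.

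Section~\ref{sec:tools} collects the tools. Section~\ref{sec:basis} derives the first two results from a theorem on acyclic networks, which is proved in Section~\ref{sec:proof}. The third result is proved in Section~\ref{sec:lower}. In any directed graph, $A_v$ denotes the set of in-neighbors of $v$. Logarithms written as $\log$ are to base two.

\section{Some Bounds and Coding Tools}
\label{sec:tools}

Let $\Sigma$ be a finite alphabet with at least two letters. A set $C\subseteq\Sigma^V$ is a \emph{recoverable code} for $G$ if, on $C$, each coordinate $x_j$ is a function of $x(A_j)$.

\begin{proposition}[Riis \cite{Riis}; Gadouleau and Riis \cite{GR}]
\label{prop:dual}
The savings $\sigma(G)$ equal the supremum of $\log|C|/\log|\Sigma|$ over all alphabets and recoverable codes for $G$.
\end{proposition}

The maximal acyclic induced subgraph (MAIS) bound \cite{BBJK} says that $\sigma(G)\le\tau(G)$. Time sharing among cycles shows that $\sigma(G)$ is at least the fractional cycle packing number $\nu^*$, and Seymour \cite{Sey} proved that $\tau=O(\nu^*\log\nu^*\log\log\nu^*)$ as $\nu^*\to\infty$. We need only the following consequence.

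\begin{proposition}
\label{prop:fvs}
There is an absolute constant $c_0$ such that $\sigma(G)\le k$ implies $\tau(G)\le c_0k^2$ for all $k\ge1$.
\end{proposition}

Next, consider an acyclic graph in which vertex $v$ holds $c_v\ge1$ \emph{packets}, that is, vectors of a common length over a finite field. Finite random variables $Y_i$, $i\in I$, are given, and one packet computed from $\ell$ i.i.d.\ copies $Y_i^\ell$ is \emph{injected} at a vertex $z_i$. Each packet held by $v$ is a linear combination of the packets held by $A_v$ and those injected at $v$.

For a set $R$ of vertices, let $I(R)$ be the set of $i$ such that a path, possibly of length zero, leads from $z_i$ to $R$. For $B\subseteq I(R)$, let
\[
\kappa(B,R)=\min\Big\{|B_0|+\sum_{v\in W}c_v\Big\},
\]
where $B_0\subseteq B$ and the vertex set $W$ meets every path from $\{z_i: i\in B\setminus B_0\}$ to $R$. The following is the random coding theorem of Ho et al.\ \cite{Ho} in the form that we need.

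\begin{proposition}
\label{prop:bin}
Suppose that each $R$ in a given family satisfies
\begin{equation}
\label{eq:sw}
H\big(Y(B)\mid Y(I(R)\setminus B)\big)<\lambda\,\kappa(B,R)
\end{equation}
for all nonempty $B\subseteq I(R)$. Then there are coefficients in a finite field of characteristic two, and subsets $R'\subseteq R$ with $|R'|\le|I|$, with the following property. For packets of at least $\lambda\ell$ bits, the injected packets can be defined so that each $Y^\ell(I(R))$ is recovered from the packets held by $R'$, with error probability tending to zero as $\ell\to\infty$.
\end{proposition}

\begin{IEEEproof}
Consider the matrix that maps the injected packets to the packets held by $R$. By Menger's theorem, some routing gives its columns in $B$ rank at least $\kappa(B,R)$. Hence generic coefficients in a large field do so for all $B$ and $R$ at once. A row basis of this matrix involves a set $R'$ of at most $|I|$ vertices.

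Define the injected packets by independent uniformly random maps. A sequence that differs from the true one in exactly the components $B$ produces the same packets at $R'$ with probability at most $2^{-\lambda\ell\kappa(B,R)}$. By \eqref{eq:sw} and the union bound over jointly typical sequences, typicality decoding succeeds with probability tending to one.
\end{IEEEproof}

Our last tool is an exact statement about linear codes. Consider an acyclic graph with disjoint sets of \emph{inputs}, which have no incoming edges, and \emph{outputs}, which have no outgoing edges. A \emph{labeling} assigns a $d\times d$ matrix $W_e$ over a field $K$ to each edge. Each input holds a free vector in $K^d$, and every other vertex $v$ holds $y_v=\sum_{u\in A_v}W_{uv}y_u$. The resulting map from inputs to outputs is the \emph{transfer map}.

\begin{proposition}
\label{prop:lin}
There is a bound $N_0(m,d)=2^{\mathrm{poly}(m,d)}$ with the following property. If $K$ is algebraically closed and there are at most $m$ inputs and $m$ outputs, then the transfer map of any labeling is also the transfer map of a labeling of a spanning subgraph of excess at most $N_0(m,d)$.
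\end{proposition}

The Appendix contains the proof.

\section{The Finite Basis Theorem}
\label{sec:basis}

\begin{theorem}
\label{thm:main}
For every integer $k\ge1$ and $\eps\in(0,1)$ there is $N(k,\eps)$ such that every side information graph $G$ with $\sigma(G)\le k$ has a spanning subgraph $G'$ with
\[
\ex(G')\le N(k,\eps),\qquad \beta(G')\le\beta(G)+\eps .
\]
The bound $N(k,\eps)$ is at most triply exponential in a polynomial of $k/\eps$.
\end{theorem}

We deduce this from a statement about arbitrary computations. Let $D$ be an acyclic graph in which some vertices without incoming edges are designated as \emph{sources}. A \emph{computation of width $t$} is a family of finite random variables $X_v$ with $H(X_v)\le t$, such that $X_v$ is a function of $X(A_v)$ unless $v$ is a source. Let $F$ be a nonempty set of \emph{terminals} that contains all sources.

An \emph{$(\ell,u)$ simulation} on a spanning subgraph $D'$ assigns a $u$-bit string to each vertex. The string of a source $v$ is a function of $X_v^\ell$. Every other string is a function of the strings of the in-neighbors in $D'$. Each terminal $b$ that is not a source estimates $X_b^\ell$ from the strings of its in-neighbors in $D'$.

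\begin{theorem}
\label{thm:sim}
For every integer $k\ge1$ and $\gamma\in(0,1)$ there is $N_1(k,\gamma)$, at most triply exponential in a polynomial of $k/\gamma$, with the following property. Given a computation of width $t>0$ with at most $k$ terminals, there is a spanning subgraph $D'$ with $\ex(D')\le N_1(k,\gamma)$ that admits a sequence of $(\ell,u)$ simulations with $\ell\to\infty$, $u\le(1+\gamma)\ell t$, and error probability tending to zero.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We may assume that $G$ has a cycle. By Proposition~\ref{prop:fvs}, some set $U$ of at most $c_0k^2$ vertices meets all cycles. Split each vertex of $U$ into a source, which keeps the outgoing edges, and a sink, which keeps the incoming edges. These $2|U|$ vertices are the terminals of an acyclic graph $D$.

Choose a recoverable code $C\subseteq\Sigma^V$ with $\log|C|\ge(\sigma(G)-\eps/2)t$, where $t=\log|\Sigma|$. A uniformly random codeword is a computation of width $t$ on $D$. Apply Theorem~\ref{thm:sim} with $\gamma=\eps/(2k)$, and let $G'$ be the subgraph of $G$ that corresponds to $D'$. It has the same excess as $D'$.

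In $G'$, let each vertex of $U$ compute the estimate of its sink and apply the encoder of its source to this estimate. Every vertex now has a rule that depends only on its in-neighbors in $G'$. Each element of $C^\ell$ on which the simulation makes no error yields strings that obey all the rules. These strings determine the coordinates in $U$, and hence the element itself. For large $\ell$, we thus have a recoverable code for $G'$ over $\{0,1\}^u$ of size at least $|C|^\ell/2$. Therefore,
\[
\sigma(G')\ge\frac{\sigma(G)-\eps/2}{1+\gamma}\ge\sigma(G)-\eps,
\]
which completes the proof.
\end{IEEEproof}

To obtain a finite list, we use a standard reduction (cf.\ \cite{BC}). If $A_j=\emptyset$, delete $j$. If $A_j=\{i\}$ with $i\ne j$, delete $j$ and replace $j$ by $i$ in all side information sets. The second step may create a loop, which stands for a receiver that knows its own message; Proposition~\ref{prop:dual} also holds with loops. For example, a unicycle reduces to a single loop.

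Neither step increases the excess. Neither changes the savings, since $x_j$ can be dropped from a recoverable code, and can be restored as a constant or as a copy of $x_i$. Moreover, a $(t,r)$ index code for the smaller graph gives a $(t,r+t)$ code for the larger one, by also sending $x_j$ or $x_i\oplus x_j$.

\begin{corollary}
\label{cor:basis}
If $\sigma(G)\le k$, then some spanning subgraph of $G$ contains all $\eps$-critical edges and reduces to a graph with at most $N(k,\eps)+k$ vertices and savings at least $\sigma(G)-\eps$. In particular, the $\eps$-critical graphs with savings at most $k$ reduce to finitely many graphs, and only finitely many of them have $|A_j|\ge2$ for all $j$.
\end{corollary}

\begin{IEEEproof}
An edge outside $G'$ is not $\eps$-critical, since removing only this edge costs no more than passing to $G'$. Once $G'$ is fully reduced, each vertex has a loop or has in-degree at least two. There are at most $k$ vertices of the first kind and at most $N(k,\eps)$ of the second.
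\end{IEEEproof}

\begin{corollary}
Fix $k\ge1$ and $\eps\in(0,1)$. There is $t=t(k,\eps)$ such that every $G$ with $\sigma(G)\le k$ has a $(t,r)$ index code with $r/t\le\beta(G)+2\eps$. There is also a polynomial-time algorithm that approximates $\beta(G)$ within $2\eps$ on these graphs.
\end{corollary}

\begin{IEEEproof}
Choose one message length at which each graph with at most $N(k,\eps)+k$ vertices has a code within $\eps$ of its broadcast rate. Undoing the reduction proves the first claim.

For the second claim, find the set $U$ by exhaustive search. Repeatedly deleting vertices of in-degree or out-degree zero from $G'$ does not change its savings. Afterwards, all but $2N(k,\eps)$ vertices have in-degree and out-degree one. Mark the exceptions and the vertices of $U$. What remains is then a subdivision of a pattern of bounded size on the marked vertices, and it has the same savings as the pattern.

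For each pattern of this size and each placement of its vertices, the existence of such a subdivision is a disjoint paths problem with a bounded number of paths in the acyclic graph $D$. This is solvable in polynomial time \cite{FHW}. Output $n$ minus the largest savings of a pattern found, read from a finite table with accuracy $\eps$.
\end{IEEEproof}

\begin{remark}
The table and $t(k,\eps)$ are only shown to exist. We do not show how to compute them from $k$ and $\eps$.
\end{remark}

\begin{remark}
No subgraph of bounded excess can serve the whole capacity region. A bidirectional star has savings one and unbounded excess, and removing any edge doubles the broadcast needed for the two messages at its ends.
\end{remark}

Theorem~\ref{thm:sim} also gives an approximate form of the bound in \cite{LSB} for general demands and nonlinear codes.

\begin{corollary}
Consider an acyclic network of unit-capacity links with at most $k$ messages and at most $k$ demands, a demand being a node together with a message. If a rate tuple with entries at most one is achievable with vanishing error, then so is $1-\eps$ times this tuple, by codes in which all but $N_1(2k,\eps/2)$ links are idle or copy a single link or a single source encoder.
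\end{corollary}

\begin{IEEEproof}
Let $D$ have a vertex for each message, link, and demand. A code of length $t$ with error probability $\zeta$ is a computation of width $t$, in which a demand holds its estimate. Apply Theorem~\ref{thm:sim} with $\gamma=\eps/2$. A link with one in-neighbor in $D'$ may copy it and leave the processing to its successors.

With probability tending to one, at most $2\zeta\ell$ of the $\ell$ estimates at each demand are wrong. Outer codes of relative distance above $4\zeta$ correct these errors, and their relative rates tend to one as $\zeta\to0$. Adding a uniform dither to each codeword makes the inputs i.i.d.\ uniform, and the dithers can then be fixed by averaging.
\end{IEEEproof}

\section{Simulating a Computation}
\label{sec:proof}

This section proves Theorem~\ref{thm:sim}. We keep the original variables on a bounded set $T$ and use random linear coding elsewhere. This works if a certain set $J$ of vertices is given extra capacity. We then time share among boundedly many choices of $(T,J)$, so that every vertex is rarely in $J$. The resulting scheme is linear except at boundedly many places, and Proposition~\ref{prop:lin} applies.

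Let $V$ be the vertex set of $D$, and put $\delta=\gamma/10$ and $\eta=\delta/k$. Write $h(S)=H(X(S))/t$. Since there are at most $k$ sources, $h(S)\le\min\{|S|,k\}$.

For $F\subseteq T\subseteq V$, let $A_v^T$ be the set of $a\in T\setminus\{v\}$ from which a path with no interior vertex in $T$ leads to $v$. By induction along a topological order, $X_v$ is a function of $X(A_v^T)$ unless $v$ is a source. If $T\subseteq T'$, then each $w\in A_v^{T'}$ either lies in $A_v^T$, or lies outside $T$ and satisfies $A_w^T\subseteq A_v^T$. Hence
\begin{equation}
\label{eq:mono}
h(A_v^{T'})\le h(A_v^T),\qquad T\subseteq T'.
\end{equation}

Give the edges distinct powers of two as lengths. For $b\in T$ and $a\in A_b^T$, let $P_{ab}$ be the unique shortest path from $a$ to $b$ with no interior vertex in $T$. A \emph{segment} is a nonempty set of consecutive interior vertices of $P_{ab}$ on which $A_v^T$ is constant.

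\begin{definition}
A segment $S$ with last vertex $z$ is \emph{lossless} if
\begin{equation}
\label{eq:lossless}
h(A_z^{T\cup W})>h(A_z^T)-\delta
\end{equation}
for all $W\subseteq V\setminus S$ with $|W|\le k$.
\end{definition}

\begin{definition}
A \emph{plan} consists of a set $T\supseteq F$ and, for each $P_{ab}$ with nonempty interior, a final part $Q_{ab}$ of that interior, called a \emph{tail}. Each tail must begin with a lossless segment or be the whole interior. The \emph{size} of the plan is $|T|$, and $J$ denotes the union of its tails.
\end{definition}

The first lemma uses an entropy increment argument, as in the regularity lemma \cite{Tao}.

\begin{lemma}
\label{lem:plan}
There is $M=M(k,\gamma)$ such that for every probability distribution $p$ on $V$, some plan of size at most $M$ has $p(J)\le2\eta$.
\end{lemma}

\begin{IEEEproof}
Start with $T=F$. Given $T$, let $s=|T|$ and $\rho=\eta/s^2$. Along the interior of $P_{ab}$, the set $A_v^T$ is nonempty and can only grow, so it takes at most $s$ values. Divide each part on which it is constant greedily into segments, taking the longest prefix of probability at most $\rho$, or a single vertex if there is no such prefix. Two consecutive segments of a part have total probability above $\rho$. Hence each path has at most $s+2/\rho$ segments.

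Call a segment \emph{good} if it is lossless and has probability at most $\rho$, and \emph{bad} otherwise. Suppose that the union of all bad segments has probability at most $\eta$. Let $Q_{ab}$ begin with the last good segment of $P_{ab}$, or be the whole interior if there is none. Then $p(J)\le\eta+s^2\rho=2\eta$, as required.

Otherwise, enlarge $T$ to $T'$ as follows. Add the single vertex of each segment of probability above $\rho$. For every other bad segment, add a set $W$ that violates \eqref{eq:lossless}. Then
\begin{equation}
\label{eq:growth}
|T'|\le s+ks^2(s+2s^2/\eta).
\end{equation}
Define $e_T(v)=1+h(A_v^T)$ for $v\notin T$, and $e_T(v)=0$ for $v\in T$. By \eqref{eq:mono}, $e_{T'}\le e_T$. We claim that $e_{T'}(v)\le e_T(v)-\delta$ if $v$ lies in a bad segment $S$. This is clear if $v\in T'$. If not, let $z$ be the last vertex of $S$ and let $W$ be the set added for $S$. Since $S$ avoids $T\cup W$, we have $A_v^{T\cup W}\subseteq A_z^{T\cup W}$. Therefore,
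\[
h(A_v^{T'})\le h(A_z^{T\cup W})\le h(A_z^T)-\delta=h(A_v^T)-\delta,
\]
which proves the claim.

Thus $\sum_vp(v)e_T(v)$, which lies in $[0,k+1]$, drops by more than $\delta\eta$ when $T$ is replaced by $T'$. The process stops within $(k+1)/(\delta\eta)$ steps, and \eqref{eq:growth} bounds the final size.
\end{IEEEproof}

Next we sample from a mixed strategy, as in \cite{LY}. A union bound over all vertices would make the sample size depend on $|V|$. We avoid this by using the fact, familiar from distance preservers \cite{CE}, that unique shortest paths seldom merge.

\begin{lemma}
\label{lem:mix}
There are $L=L(k,\gamma)\ge4k/\delta$ plans of size at most $M$ such that every vertex lies in at most $3\eta L+2$ of their sets $J_1,\ldots,J_L$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:plan} and the minimax theorem, there is a distribution on plans of size at most $M$ with $\Pr\{v\in J\}\le2\eta$ for every $v$. Draw $L$ plans from it independently.

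Two tails \emph{merge} at a vertex if they enter it through different edges. Let $Q$ and $Q'$ be tails of plans with sets $T$ and $T'$, and suppose that they merge at $v$ and later at $v'$. Their subpaths from $v$ to $v'$ differ. These subpaths are the shortest ones that avoid $T$ and $T'$, respectively. Hence, strictly between $v$ and $v'$, either $Q$ meets $T'$ or $Q'$ meets $T$. It follows that $Q$ and $Q'$ merge at most $2M+1$ times.

For $i\ne j$, consider all tails of plans $i$ and $j$. Call a vertex a \emph{junction} of $\{i,j\}$ if one of these tails starts there or two of them merge there. Each pair has at most $\Lambda=2M^2+4M^4(2M+1)$ junctions.

If a vertex on some tail is not a junction of any pair, then all tails through it have the same preceding vertex. That vertex lies in at least as many of the sets $J_i$. Walking backward, we see that it suffices to prove the bound at junctions.

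Given plans $i$ and $j$, their junctions are fixed and the other plans are independent. By Hoeffding's inequality, the probability that some junction of some pair lies in more than $3\eta(L-2)$ of the other sets is at most
\[
L^2\Lambda\exp\big(-2\eta^2(L-2)\big).
\]
This is less than one for a large enough $L$ that depends only on $k$ and $\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sim}]
We first code $\ell_0$ copies of the computation with a single plan. There are two layers of packets. Each comes from Proposition~\ref{prop:bin} with $\lambda=(1+\delta)t$.

\emph{Layer 1.} Delete the edges that enter $T$, and inject $X_a$ at each $a\in T$. Let $c_v=k$ on $J$ and $c_v=1$ elsewhere. For $a\in T$, the set $R=\{a\}$ satisfies \eqref{eq:sw}, so $X_a^{\ell_0}$ can be recovered from the packet held by $a$.

Let $z$ be the last vertex of a lossless segment with which a tail begins. We verify \eqref{eq:sw} for $R=A_z$, for which $I(R)=A_z^T$. Let $B\subseteq A_z^T$ be nonempty, and let $(B_0,W)$ attain $\kappa=\kappa(B,R)\ge1$. If $\kappa\ge k$, then \eqref{eq:sw} follows from $h\le k$. Otherwise $|W|<k$ and $W$ avoids $J$, so \eqref{eq:lossless} applies. Since
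\[
A_z^{T\cup W}\subseteq W\cup B_0\cup(A_z^T\setminus B),
\]
we obtain
\[
h(A_z^T)-h(A_z^T\setminus B)<\kappa+\delta\le(1+\delta)\kappa,
\]
which is \eqref{eq:sw}.

Consequently, every tail $Q_{ab}$ has a vertex $z_{ab}$ that recovers $X_a^{\ell_0}$ by reading at most $M$ in-neighbors. It is the last vertex of the initial lossless segment or, if there is no such segment, the vertex that follows $a$ on $P_{ab}$.

\emph{Layer 2.} Use the subgraph induced by $J$ with $c_v=k$, and inject $Y_{ab}=X_a$ at $z_{ab}$. For $b\in T$, let $R=A_b\cap J$. Here $\kappa(B,R)\ge\min\{|B|,k\}$, so \eqref{eq:sw} holds. The tail $Q_{ab}$ leads from $z_{ab}$ to $R$, so $b$ recovers $X_a^{\ell_0}$. If $P_{ab}$ is a single edge, $b$ reads the packet of $a$ in the first layer instead. Thus each $b\in T$ that is not a source recovers $X^{\ell_0}(A_b^T)$, and hence $X_b^{\ell_0}$.

\emph{Time sharing.} Run the plans of Lemma~\ref{lem:mix} in parallel on $\ell=L\ell_0$ copies. The number of packets held by a vertex is at most
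\[
L+2k(3\eta L+2)\le(1+7\delta)L.
\]
Let $d=\lfloor(1+7\delta)L\rfloor$. There are at most $L(M+M^2)$ injections. Each is made at a source or is computed by reading at most $M+M^2$ in-neighbors. The estimates at the terminals use the same readings. Everything else is linear.

\emph{Removing edges.} Form an auxiliary graph from $D$. For each injection, add an input with an edge to the vertex where it is made. For each reading, add an output with an edge from the vertex that is read. There are at most $m=L(M+M^2)^2$ inputs and at most $m$ outputs. After padding with zeros, the linear part of the scheme is a labeling of this graph by $d\times d$ matrices, and it does not depend on $\ell_0$.

Apply Proposition~\ref{prop:lin} over the algebraic closure of $\mathbb F_2$. Let $D'$ consist of the edges of $D$ that it retains, together with the edges along which readings are made. Then
\[
\ex(D')\le N_0(m,d)+m=:N_1(k,\gamma).
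\]
The old and new coefficients lie in one finite field. Take the packets to be vectors over this field with $(1+\delta)\ell_0t+O(1)$ bits, and choose the encoders and decoders by Proposition~\ref{prop:bin}.

With probability tending to one, all decoders succeed when they are given the readings that result from the intended injections. On this event, the scheme on $D'$ makes the intended injections, by induction along a topological order. Indeed, the readings at a vertex depend only on injections at earlier vertices, and the transfer map is unchanged. Hence all estimates are correct. For large $\ell$,
\[
u\le(1+7\delta)(1+\delta)\ell t+O(1)\le(1+\gamma)\ell t.
\]

Finally, \eqref{eq:growth} shows that $M$ is at most doubly exponential in a polynomial of $k/\gamma$, and $L$ can be taken polynomial in $k/\gamma$ and $\log M$. This gives the stated bound on $N_1$.
\end{IEEEproof}

\section{A Class of Problems That Need Many Edges}
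\label{sec:lower}

Disjoint cliques of size about $1/\eps$ achieve broadcast rate $\eps n$ with about $n/\eps$ edges. In view of Theorem~\ref{thm:main}, one might hope that $O_\eps(n)$ edges of any graph preserve its broadcast rate up to $\eps n$. The following theorem shows that they may preserve almost none of the savings.

\begin{theorem}
\label{thm:lower}
For every $\eps\in(0,1)$ there is $c>0$ such that, for infinitely many $n$, some side information graph $G$ on $n$ vertices has $\beta(G)\le\eps n$, while every spanning subgraph $G'$ with at most $n^{1+c/(\log\log n)^2}$ edges has $\beta(G')\ge(1-\eps)n$.
\end{theorem}

The rank estimate below follows Croot, Lev, and Pach \cite{CLP}. Related algebraic constructions give high-rate recoverable codes on graphs without triangles or short odd cycles \cite{GH,BSY}. The converse is in the spirit of the lower bound for matching sparsifiers in \cite{GKK}.

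\begin{IEEEproof}
Let $\alpha=\eps/3$, fix a prime $q\ge2/\alpha$, and let $\omega=e^{2\pi i/q}$. For large $d$, put
\[
\Gamma=\mathbb Z_q^d,\qquad \theta=\big\lceil q\sqrt{2d\ln(2/\alpha)}\,\big\rceil .
\]
Implied constants may depend on $\eps$.

\emph{Step 1: A recoverable code on $\Gamma$.} In the group algebra $\mathbb F_q[\Gamma]$, write $[x]$ for the element that corresponds to $x\in\Gamma$. Let $z_i=[e_i]-[0]$, where $e_i$ is the $i$th unit vector. Then $z_i^q=0$, and the monomials in the $z_i$ with exponents below $q$ form a basis. Define
\[
f=\sum_{|S|\ge\theta}\ \prod_{i\in S}z_i=[\mathbf 1]-\sum_ec_e[e],
\]
where $S\subseteq\{1,\ldots,d\}$ and $e$ ranges over the 0--1 vectors of weight below $\theta$. Such coefficients $c_e$ exist because $\prod_i(1+z_i)=[\mathbf 1]$.

Let $\mu=d(q-1)/2$. Multiplication by $f$ maps the monomials of degree at least $\mu-\theta/2$ into the span of those of degree at least $\mu+\theta/2$. Its rank is therefore at most the number of monomials whose degree differs from $\mu$ by at least $\theta/2$. By Hoeffding's inequality, this is at most
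\[
2\exp\big(-\theta^2/(2dq^2)\big)|\Gamma|\le\alpha|\Gamma|.
\]
The kernel $C$ has dimension at least $(1-\alpha)|\Gamma|$, and each $y\in C$ satisfies
\[
y(v)=\sum_ec_e\,y(v+\mathbf 1-e),\qquad v\in\Gamma.
\]
Thus $C$ is a recoverable code for the graph $G_0$ on $\Gamma$ with the edges $v+\mathbf 1-e\to v$.

\emph{Step 2: Merging vertices.} Write $\omega^x=(\omega^{x_1},\ldots,\omega^{x_d})$. For an edge $u\to v$ of $G_0$, the vector $\omega^u-\omega\cdot\omega^v$ has fewer than $\theta$ nonzero entries and norm at most $2\sqrt\theta$. There are at most $(qd+1)^\theta$ such vectors.

We use a random projection \cite{JL}. Let $s=\lceil4\theta\ln(qd+1)\rceil$, and let $\Pi$ be an $s\times d$ matrix of independent complex Gaussians of variance $1/s$. For fixed $y\ne0$, the Chernoff bound shows that $\|\Pi y\|/\|y\|\notin[1/2,2]$ with probability at most $2e^{-s/2}$. Put $\phi(x)=\Pi\omega^x/\sqrt d$ and $\rho=4\sqrt{\theta/d}$. By the union bound and Markov's inequality, we can fix $\Pi$ so that
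\[
\|\phi(u)-\omega\phi(v)\|\le\rho\quad\text{for every edge }u\to v,
\]
and $\|\phi(x)\|\in[1/2,2]$ for all but $\alpha|\Gamma|$ vertices $x$. Discard the exceptional vertices.

Partition the ball of radius two in $\mathbb C^s$ into at most $Z=\lceil(1+8/\rho)^{2s}\rceil$ cells of diameter at most $\rho$. Note that $\log Z=\Theta(\sqrt d\log^2d)$, so $Z=o(|\Gamma|)$. Divide the vertices that $\phi$ maps to each cell into groups of size $g=\lfloor\alpha|\Gamma|/Z\rfloor$, and discard the at most $\alpha|\Gamma|$ vertices that are left over.

The groups are the vertices of $G$. There is an edge from one group to another if $G_0$ has such an edge between their members. The number of groups is $n=\Theta(Z)$, so
\begin{equation}
\label{eq:d}
\rho^{-2}=\Theta(\sqrt d)=\Theta\big(\log n/(\log\log n)^2\big).
\end{equation}
Let $\psi(v)$ be the image under $\phi$ of one member of group $v$. Then, for all vertices $v$ and edges $u\to v$ of $G$,
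\begin{equation}
\label{eq:geom}
\|\psi(v)\|\ge1/2,\qquad\|\psi(u)-\omega\psi(v)\|\le3\rho .
\end{equation}
For large $d$ we have $3\rho<|1-\omega|/2$, so no edge of $G_0$ lies inside a group.

The codewords of $C$ that vanish on the discarded vertices form a space of dimension at least $(1-3\alpha)|\Gamma|\ge(1-\eps)gn$. This is a recoverable code for $G$ over $\mathbb F_q^g$. By Proposition~\ref{prop:dual}, $\beta(G)\le\eps n$.

\emph{Step 3: Sparse subgraphs are nearly acyclic.} Let $G'$ be a spanning subgraph with edge set $E'$. Let $\xi\in\mathbb C^s$ be a standard complex Gaussian vector, and put $\lambda_v=\xi^*\psi(v)$, with argument in $[0,2\pi)$. Delete a vertex $v$ if
\begin{itemize}
\item $|\lambda_v|<\alpha/2$, or
\item $\arg\lambda_v<4\pi/q$, or
\item $|\lambda_u-\omega\lambda_v|\ge\alpha/(2q)$ for some edge $u\to v$ of $G'$.
\end{itemize}
By \eqref{eq:geom}, the expected number of deleted vertices is at most
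\[
\alpha^2n+\frac{2n}{q}+|E'|\exp\Big(-\frac{\alpha^2}{36q^2\rho^2}\Big).
\]
By \eqref{eq:d}, this is at most $3\alpha n=\eps n$ if $|E'|\le n^{1+c/(\log\log n)^2}$, $c$ is small, and $d$ is large.

On a remaining edge $u\to v$ we have $|\lambda_u-\omega\lambda_v|<|\lambda_v|/q$. Hence $\arg\lambda_u-\arg\lambda_v$ lies in $(0,4\pi/q)$ modulo $2\pi$. Since $\arg\lambda_u\ge4\pi/q$, it follows that $\arg\lambda_u>\arg\lambda_v$. The remaining vertices therefore induce an acyclic subgraph of $G'$, and the MAIS bound gives $\beta(G')\ge(1-\eps)n$.
\end{IEEEproof}

\appendix[Proof of Proposition~\ref{prop:lin}]

Among the spanning subgraphs that realize the given transfer map, take one with the fewest edges. No labeling of it with this transfer map has a zero label. We bound its excess, first for $d=1$ and then for general $d$; the two cases differ only in Step~2.

We use the following observation, in the spirit of factorization forests \cite{Simon}.

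$(*)$ \emph{Let $f$ map the intervals of $\{1,\ldots,a^{R+1}\}$ to $\{0,\ldots,R\}$, and be increasing or decreasing under inclusion. Then some interval is a union of $a$ consecutive intervals, each with the same value of $f$ as the union.}

Indeed, divide the current interval into $a$ equal parts, and pass to a part with a different value as long as there is one. The value can change at most $R$ times.

\emph{Step 1: Few edges cross any gap.} Order the vertices topologically, with inputs first and outputs last. A \emph{gap} is a position in this order after all inputs and before all outputs. Every path from an input to an output crosses a given gap exactly once. The transfer map is thus a sum $\sum_eM_e$ over the edges that cross the gap, where $M_e$ is linear in $W_e$ and does not involve the labels of the other crossing edges.

If more than $w=(md)^2$ edges cross the gap, there is a linear relation $\sum_ec_eM_e=0$ with some $c_e=1$. Replacing each $W_e$ by $(1-c_e)W_e$ then preserves the transfer map and creates a zero label. Hence at most $w$ edges cross each gap, and all in-degrees are at most $w$. It remains to bound the number of \emph{merges}, by which we mean vertices other than outputs that have in-degree at least two.

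Put $b=1$ if $d=1$, and $b=N_0(w,1)+1$ otherwise. Let
\[
h=3^{(wd)^2+1},\qquad \nu=(2h+1)^{wd+1}.
\]
Suppose that there are at least $b\nu$ merges. Choose $\nu+1$ gaps with at least $b$ merges between any two consecutive ones, and subdivide every edge at each chosen gap that it crosses. The label of an edge is now the product of the labels of its pieces, so a zero label on a piece is still impossible.

The part of the graph between two chosen gaps is a \emph{block}. Its inputs and outputs are the subdividing vertices at its two ends, at most $w$ at each end. Transfer maps of consecutive blocks compose.

\emph{Step 2: Some edge of a block is not needed for invertibility.} Let $A$ be the transfer matrix of a block, and let $P,Q$ be fixed matrices such that $QAP$ is an invertible $r\times r$ matrix. We claim that $QAP$ is also invertible for some labeling of the block with a zero label.

Replace each vertex by $d$ copies and each edge by $d^2$ edges, and regard the entries of the labels as indeterminates. By the Cauchy--Binet formula and Lindstr\"om's lemma \cite{Lin}, $\det(QAP)$ is a sum over systems of $r$ disjoint paths from a set $S$ of input copies to a set $S'$ of output copies. Each term is a monomial times, up to sign, the minors of $P$ and $Q$ indexed by $S$ and $S'$. Different systems give different monomials. Since $K$ is infinite, it suffices to show that if $S$ and $S'$ are joined by $r$ disjoint paths, then they remain so after some edge of the block is deleted.

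If $d=1$, disjoint paths miss one of the edges that enter a merge, and we are done.

If $d>1$, label the block with algebraically independent complex numbers and apply the case $d=1$ of the proposition. The block has excess greater than $N_0(w,1)$, so a proper spanning subgraph realizes the same scalar transfer matrix. The maximum number of disjoint paths in the block between given sets of inputs and outputs is the rank of the corresponding submatrix. The subgraph therefore has just as many disjoint paths between these sets.

Suppose that a set $Z$ of fewer than $r$ copies separates $S$ from $S'$ in the expansion of the subgraph. Let $W$ be the set of interior vertices of the block all of whose copies lie in $Z$. In the subgraph, $W$ separates the inputs with a copy in $S\setminus Z$ from the outputs with a copy in $S'\setminus Z$. By the preceding paragraph and Menger's theorem, a set $W'$ with $|W'|\le|W|$ separates them in the whole block. The copies of $W'$, together with $Z\cap(S\cup S')$, then separate $S$ from $S'$ in the expansion of the block. They number at most $|Z|<r$, a contradiction. By Menger's theorem, the claim follows.

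\emph{Step 3: Other blocks undo the change.} Apply $(*)$ to the rank of the transfer matrix. We obtain consecutive blocks with matrices $A_0,\ldots,A_{2h}$ such that each $A_j$, and also the product $A_{2h}\cdots A_0$, has the same rank $r$. Here $r\ge1$, since a zero transfer map needs no edges.

Write $A_{2j}=P_jQ_j$, where $P_j$ has $r$ columns and $Q_j$ has $r$ rows. With $M_j=Q_jA_{2j-1}P_{j-1}$,
\[
A_{2h}\cdots A_0=P_hM_h\cdots M_1Q_0,
\]
so every $M_j$ is invertible. Replacing $(P_j,Q_j)$ by $(P_jM_j,M_j^{-1}Q_j)$ for $j=1,\ldots,h$ in turn, we may assume that every $M_j$ is the identity.

Keep the even blocks fixed. Let $U_j\subseteq\mathrm{GL}_r(K)$ be the set of invertible values of $M_j$ over all labelings of block $2j-1$. It is the polynomial image of a nonempty Zariski open subset of an affine space. Hence it is irreducible and constructible, and it contains the identity. The same holds for the product $U(I)=U_j\cdots U_i$ associated with an interval $I=\{i,\ldots,j\}$.

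The closures of the sets $U(I)$ in $\mathrm{GL}_r(K)$ are irreducible and grow with $I$. Applying $(*)$ to their dimensions gives consecutive intervals $I_1,I_2,I_3$ for which $U(I_1)$, $U(I_2)$, $U(I_3)$, and $U(I_1\cup I_2\cup I_3)$ have the same closure $Y$. Since $U(I_2)U(I_1)\subseteq Y$, we have $YY\subseteq Y$. For $y\in Y$, the closed subset $yY$ has the same dimension as $Y$, and so equals $Y$. Thus $Y$ is a group.

Fix $j\in I_2$. By Step~2, some $y_2\in U_j\subseteq Y$ comes from a labeling with a zero label. The sets $U(I_3)$ and $(y_2U(I_1))^{-1}$ are dense and constructible in the irreducible set $Y$, so they intersect. Hence $y_3y_2y_1$ is the identity for some $y_1\in U(I_1)$ and $y_3\in U(I_3)$. Relabel the corresponding odd blocks to realize $y_1,y_2,y_3$, and leave all other labels unchanged. The transfer map is preserved and some label is zero, which contradicts minimality.

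Therefore, there are fewer than $b\nu$ merges, and the proposition holds with $N_0(m,d)=w(b\nu+m)=2^{\mathrm{poly}(m,d)}$.

\end{document}
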